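# An Anchored Frank-Wolfe Recursion with Minimax Particle Rates for Hölder-Smooth Convex Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex functional over the probability measures on a compact subset of $\mathbb R^d$. We assume that its influence function is Lipschitz as a map from total variation into the Hölder space $C^s$, for some $s>0$. We construct a parameter-free *anchored* Frank-Wolfe recursion that inserts at most one particle per iteration. With subproblems solved exactly, its optimality gap after $k$ iterations is $O(k^{-1-s/d})$. In the worst case, no measure with $k$ atoms has a smaller order of error. The recursion also adapts to the solution: $d$ can be replaced by any positive covering exponent of the near-zeros of the optimal influence function. By contrast, the best grid with $k$ nodes has worst-case error of order $k^{-\min(s,2)/d}$, and the worst-case exponent of fully corrective Frank-Wolfe is at most $\max(1,s/d)$. For stochastic objectives whose sample paths are convex and smooth in the same sense, and under CLT scaling at the optimum, $O(\varepsilon^{-2})$ reusable draws and $O(\varepsilon^{-d/(d+s)})$ iterations give expected gap $\varepsilon$.

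## 1. INTRODUCTION.

A city that recruits volunteers to respond to cardiac arrests must decide where they should be concentrated. The decision variable is a probability measure, and the expected mortality is a convex functional of it [1, 2]. This problem, like mixture estimation and the training of wide two-layer networks, has the form
$$\min\ J(\mu)\quad\text{subject to}\quad \mu\in\mathcal P(\mathcal X), \tag{P}$$
where $\mathcal P(\mathcal X)$ is the set of Borel probability measures on a nonempty compact set $\mathcal X\subseteq[0,1]^d$.

Yu, Henderson and Pasupathy [1] solve (P) by repeatedly placing a particle at a minimizer of the influence function $h_\mu$. They prove an $O(k^{-1})$ rate when $\mu\mapsto h_\mu$ is Lipschitz from total variation into the supremum norm. They need neither a sparse solution nor an objective that is a convex loss of a linear functional (CLLF). They leave open how the complexity of this direct approach compares with that of gridding $\mathcal X$.

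The $O(k^{-1})$ bound makes no use of the regularity of $h_\mu(x)$ in $x$. We determine what this regularity is worth, in particles and iterations, and give a recursion that obtains its full value.

### 1.1. Summary and Contribution

Call a convex $J$ *$(s,L)$-smooth* if the Lipschitz condition of [1] holds with the $C^s$ norm in place of the supremum norm (Definition 2).

**(a)** For every such $J$, the anchored recursion has gap $O(Lk^{-1-s/d})$ after $k$ iterations, without knowing $s$ or $L$ (Theorem 1).

**(b)** If the near-zeros of the optimal influence function have covering exponent $\delta$ (Definition 3), the gap is $O(Lk^{-1-s/\delta})$ for $\delta>0$ and $O(Le^{-ck^{1/3}})$ for $\delta=0$. The exponent is minimax optimal for every $\delta\in(0,d]$ (Theorem 2).

**(c)** Theorems 1–3 give the following comparison on the cube, for $(s,L)$-smooth objectives whose influence functions are also bounded in $C^s$. The objectives in the lower bounds depend on $k$.

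| Method | Worst-case gap |
|---|---|
| Best grid of $k$ nodes fixed in advance | $\Theta(k^{-\min(s,2)/d})$ |
| Fully corrective Frank-Wolfe, $k$ iterations | $\Omega(k^{-\gamma})$ for every $\gamma>\max(1,s/d)$ |
| Anchored Frank-Wolfe, $k$ iterations | $\Theta(k^{-1-s/d})$ |
| Best measure with $k$ atoms | $\Theta(k^{-1-s/d})$ |

**(d)** For stochastic objectives with $(s,L)$-smooth sample paths and CLT scaling at the optimum, the recursion attains the Monte Carlo rate in the number of draws (Theorem 4).

As for the fully corrective method in [1], an iteration consists of one global minimization of $h_\mu$ and exact convex optimization over the particle weights. We count iterations and particles, not arithmetic operations.

### 1.2. Paper Organization

Section 2 discusses earlier work. Section 3 contains definitions and three lemmas, and Section 4 gives examples. Section 5 analyzes the recursion, Section 6 proves the lower bounds, and Section 7 treats stochastic objectives. Section 8 concludes.

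## 2. LITERATURE AND PERSPECTIVE.

Without further structure, the $O(k^{-1})$ rate of Frank-Wolfe methods cannot be improved [3]. Over measures, linear rates are known for CLLF-type problems with finitely supported, nondegenerate solutions [4, 5]. Where those results apply, they are stronger than our bound for $\delta=0$. They do not cover solutions with infinite support.

The closest results concern the orthogonal greedy algorithm in a Hilbert space. Siegel and Xu [6] and Li and Siegel [7] show that its error is governed by the entropy numbers of the dictionary's symmetric convex hull. See [8] for convex energies and [9] for kernel quadrature. For Hölder-smooth dictionaries, this gives the analogue of our exponent.

That algorithm optimizes over the *linear span* of its atoms. The weights are signed, and the iterates need not remain bounded in variation norm [6], so the method does not solve (P). Fast quadrature rules with positive weights can be constructed from samples of a target measure [10], but in (P) the target is the unknown.

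Positivity causes a specific difficulty. Spatial smoothness makes it cheap to move mass to a new particle from its neighbors, but the neighbors may have no mass to give. We therefore reward each particle for keeping its weight near a value assigned at insertion, its *anchor*. This device was suggested by the reference slacks in the cutting-plane method of Atkinson and Vaidya [11].

Our analysis borrows three other ideas.

- Lemma 2 is a bound of eluder-dimension type, and the splitting step in Lemma 3 is due to Russo and Van Roy [12]. Eluder bounds for smooth classes appear in [13, 14]. We need a bound on arbitrary sets without logarithmic loss, and prove it using convex sets of jets, in the spirit of Fefferman [15].
- Definition 3 adapts the near-optimality dimension of bandit theory [16].
- Section 7 uses the Bregman decomposition of Carmon, Livni and Yehudayoff [17].

## 3. PRELIMINARIES.

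### 3.1. Definitions.

Distances in $\mathbb R^d$ use the maximum norm unless marked otherwise. Let $N(E,\rho)$ be the least number of sets of diameter at most $\rho$ that cover $E$. For $0<\rho\le1$, put
$$\Sigma(E,\rho)=\sum_{j\ge0:\ 2^j\rho\le1}N(E,2^j\rho).$$

For $f:[0,1]^d\to\mathbb R$, let $\|f\|_{C^s}$ be the largest of the supremum norms of $\partial^\beta f$, $|\beta|<s$, and the $(s-\lceil s\rceil+1)$-Hölder constants of the derivatives of order $\lceil s\rceil-1$. For $g:\mathcal X\to\mathbb R$ and a signed measure $\xi$ of total mass zero, set
$$|g|_s=\inf\{\|f\|_{C^s}: f-g\text{ is constant on }\mathcal X\},\qquad |\xi|_{-s}=\sup_{\|f\|_{C^s}\le1}\int f\,d\xi .$$
With $\|\xi\|=|\xi|(\mathcal X)$, we have $|\xi|_{-s}\le\|\xi\|$ and $\int g\,d\xi\le|g|_s|\xi|_{-s}$.

**Definition 1 (Influence function).** Throughout, $J:\mathcal P(\mathcal X)\to\mathbb R$ is convex, and for each $\mu$ there is a continuous *influence function* $h_\mu$ with
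$$\lim_{t\downarrow0}\frac{J(\mu+t(\nu-\mu))-J(\mu)}t=\int h_\mu\,d\nu\qquad\text{for all }\nu\in\mathcal P(\mathcal X).$$
In particular, $\int h_\mu\,d\mu=0$. The *Frank-Wolfe gap* is $G(\mu)=-\min h_\mu$.

**Definition 2 ($(s,L)$-smooth).** For $s,L>0$, such a $J$ is *$(s,L)$-smooth* if
$$|h_\mu-h_\nu|_s\le L\|\mu-\nu\|\qquad\text{for all }\mu,\nu\in\mathcal P(\mathcal X).$$

Lemma 1 shows that a minimizer $\mu^*$ exists. Fix one, and write $J^*=J(\mu^*)$ and $h^*=h_{\mu^*}$.

**Definition 3 (Covering exponent).** An $(s,L)$-smooth $J$ has *covering exponent* $\delta\in[0,d]$ with constant $A$ if
$$N\big(\{x\in\mathcal X:h^*(x)\le L\rho^{s+\delta}\},\rho\big)\le A\rho^{-\delta}\qquad\text{for all }0<\rho\le1. \tag{1}$$
This always holds with $\delta=d$ and $A=2^d$.

### 3.2. Basic Properties

**Lemma 1 (Smoothness inequality).** *Let $J$ be $(s,L)$-smooth and $\xi=\nu-\mu$. Then*
$$0\le J(\nu)-J(\mu)-\int h_\mu\,d\xi\le\frac L2\|\xi\|\,|\xi|_{-s}. \tag{2}$$
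*A minimizer exists, $h^*\ge0$, and $\int h^*\,d\mu\le J(\mu)-J^*\le G(\mu)$ for all $\mu$.*

*Proof.* The function $t\mapsto J(\mu+t\xi)$ is convex and continuous on $[0,1]$, with right derivative $\int h_{\mu+t\xi}\,d\xi$. This derivative exceeds its value at $0$ by at most $Lt\|\xi\||\xi|_{-s}$, which gives (2).

By the first inequality in (2), $J$ is a supremum of weakly continuous affine functions, so it attains its minimum. Optimality in the direction $\delta_x-\mu^*$ gives $h^*(x)\ge0$. The last assertion follows from (2) at $\mu^*$ and at $\mu$. ∎

The next lemma limits how often a smooth function can be large at a new point while being small at all earlier points.

**Lemma 2 (Independent sequences).** *There are $R,C_0$, depending only on $d$ and $s$, with the following property. Let $0<\rho\le1$ and $y_1,\dots,y_n\in E\subseteq[0,1]^d$. Suppose that for each $t$ there is a function $f_t$ with*
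$$\|f_t\|_{C^s}\le1,\qquad f_t(y_t)\ge R\rho^s,\qquad |f_t(y_j)|\le\rho^s\quad(j<t).$$
*Then $n\le C_0\Sigma(E,\rho)$.*

*Proof.* Logarithms are to base 2, and $O(1)$ terms depend only on $d$ and $s$. Let $T_xf=(\partial^\beta f(x))_{|\beta|<s}\in\mathbb R^p$ and $\Delta_r=\operatorname{diag}(r^{s-|\beta|})$. For $1\le t\le n+1$, let $v_t(x,r)$ be the logarithm of the largest absolute determinant of $p$ vectors chosen from
$$\{T_xf_i:i\ge t\}\cup\{\text{columns of }\Delta_r\}.$$
By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in a maximizing basis. Hence, if $K_t(x)$ is the absolutely convex hull of $\{0\}\cup\{T_xf_i:i\ge t\}$ and $U$ is the Euclidean unit ball,
$$v_t(x,r)=\log\operatorname{vol}\big(K_t(x)+\Delta_rU\big)+O(1). \tag{3}$$

*Step 1: if $|x-y|\le r$, then $v_t(y,r)=v_t(x,r)+O(1)$.* Let $S$ map the jet at $x$ of a polynomial of degree less than $s$ to its jet at $y$. Then $\det S=1$ and $S^{-1}\Delta_rU\subseteq C\Delta_rU$. Taylor's theorem gives $T_yf_i-ST_xf_i\in C\Delta_rU$. Therefore
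$$K_t(y)+\Delta_rU\subseteq C'S\big(K_t(x)+\Delta_rU\big).$$
Apply (3), and then exchange $x$ and $y$.

*Step 2: if $t\le t'$ and $r\le r'$, then*
$$v_t(x,r')-v_t(x,r)\le v_{t'}(x,r')-v_{t'}(x,r)+O(1).$$
We have $K_{t'}(x)\subseteq K_t(x)$. John's theorem, applied in the span of each body, gives matrices $0\preceq Q_{t'}\preceq Q_t$ whose ellipsoids $Q^{1/2}U$ approximate these bodies within a factor $\sqrt p$. Here we take an inscribed ellipsoid for the smaller body and a circumscribed one for the larger.

By (3), $v_t(x,r)=\frac12\log\det(Q_t+\Delta_r^2)+O(1)$, and likewise for the other three terms. The function $\log\det(Q+\Delta_{r'}^2)-\log\det(Q+\Delta_r^2)$ is nonincreasing in $Q$, because its gradient $(Q+\Delta_{r'}^2)^{-1}-(Q+\Delta_r^2)^{-1}$ is negative semidefinite. This proves the claim.

For an integer $q\ge1$, define
$$\Phi_t(x,r)=v_t(x,2^qr)-v_t(x,r)\in[0,psq].$$
Steps 1 and 2 give a constant $C_*$, independent of $q$, such that
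$$\Phi_{t'}(y,r)\ge\Phi_t(x,r)-C_*\qquad\text{whenever }t'\ge t\text{ and }|x-y|\le r. \tag{4}$$

*Step 3: each point raises $\Phi$ at some scale.* As a function of $\log r$, $v_t(x,r)$ is a maximum of affine functions whose slopes are subset sums of the numbers $s-|\beta|$. Thus
$$g_t(r):=v_t(y_t,r)-v_{t+1}(y_t,r)$$
is piecewise linear in $\log r$, with at most $2^{p+1}$ pieces. Its nonzero slopes have magnitude in $[\sigma,ps]$ for some $\sigma=\sigma(d,s)>0$. Fix $q$ with $\sigma q\ge C_*+1$.

Hadamard's inequality gives $g_t(1)\le\frac p2\log p$. Now take a maximizing basis for $v_{t+1}(y_t,\rho)$. The $\beta=0$ coordinate of each basis vector is at most $\rho^s$ in magnitude, while that of $T_{y_t}f_t$ is at least $R\rho^s$. So some coefficient of $T_{y_t}f_t$ in this basis has magnitude at least $R/p$. Exchanging the corresponding vector shows that $g_t(\rho)\ge\log(R/p)$.

Choose $R$ so that $\log(R/p)-\frac p2\log p\ge2^{p+1}ps(q+1)$. Then $g_t$ falls by at least $ps(q+1)$ on one of its pieces between $\rho$ and $1$. That piece has length at least $q+1$ and slope at most $-\sigma$. Hence some $r=2^j\rho\le1$ with $j\ge0$ satisfies
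$$\Phi_{t+1}(y_t,r)-\Phi_t(y_t,r)=g_t(r)-g_t(2^qr)\ge C_*+1. \tag{5}$$

*Step 4: counting.* Fix a minimal cover of $E$ at each scale $2^j\rho$. Charge $t$ to a set containing $y_t$ in the cover at the scale $r$ of (5). If $t<t'$ are charged to the same set at the same scale, then (4) and (5) give $\Phi_{t'}(y_{t'},r)\ge\Phi_t(y_t,r)+1$. Each set is therefore charged at most $psq+1$ times. ∎

We use Lemma 2 in dual form: a long sequence contains a point that its predecessors reproduce with small coefficients.

**Lemma 3 (Reproduction).** *There are $C_1\ge2$ and $C_2$, depending only on $d$ and $s$, with the following property. Let $0<\rho\le1$ and $y_1,\dots,y_n\in E\subseteq\mathcal X$, where $n>C_2\Sigma(E,\rho)$. Then there are an index $t$ and real numbers $(c_j)_{j<t}$ such that $\xi=\delta_{y_t}-\sum_{j<t}c_j\delta_{y_j}$ satisfies*
$$\sum_jc_j=1,\qquad\sum_jc_j^2\le\frac1{128},\qquad\|\xi\|\,|\xi|_{-s}\le C_1\rho^s .$$

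*Proof.* Put $R'=2R+1$. Say that a list $(z_j)$ *reproduces* $y$ if some $c$ with $\sum c_j=1$ satisfies
$$\Big|\delta_y-\sum c_j\delta_{z_j}\Big|_{-s}+\rho^s\sum|c_j|\le R'\rho^s.$$
Suppose a nonempty list does not reproduce $y$. The unit ball of $C^s$ is convex and compact in the supremum norm. By the minimax theorem, it contains an $f$ with
$$f(y)-\sum c_jf(z_j)+\rho^s\sum|c_j|\ge R'\rho^s\qquad\text{whenever }\sum c_j=1.$$
Taking $c=e_1$ gives $f(y)-f(z_1)\ge2R\rho^s$. Taking $c=e_1+\lambda(e_j-e_1)$ with $\lambda\to\pm\infty$ gives $|f(z_j)-f(z_1)|\le2\rho^s$. So $(f-f(z_1))/2$ is a function of the kind required in Lemma 2. Consequently, a list in $E$ in which no point is reproduced by its predecessors has length at most $(C_0+1)\Sigma(E,\rho)$.

Start with $M=\lceil128R'^2\rceil$ empty lists. Append each $y_t$ in turn to a list that does not reproduce it. If $n>M(C_0+1)\Sigma(E,\rho)$, this must fail, so some $y_t$ is reproduced by all $M$ lists.

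Average the $M$ coefficient vectors. Their supports are disjoint, so $\sum c_j^2\le R'^2/M\le1/128$. Also $\|\xi\|\le1+R'$ and $|\xi|_{-s}\le R'\rho^s$. ∎

## 4. EXAMPLES.

The rates quoted here follow from Theorem 1.

### 4.1. Emergency Response and $P$-means.

Up to a constant, the objective in [2] is
$$J(\mu)=\int\eta(dy)\int_0^\infty e^{-b\mu(B(y,t))}\,d\beta(t).$$
Here $\eta$ is the incident distribution, $b>0$, and $B(y,t)$ is a closed Euclidean ball. Suppose $\beta$ is bounded, nondecreasing and Lipschitz. The $P$-means problem corresponds to $\beta(t)=\min(t,u)$. We have
$$h_\mu(x)=\text{const}-b\int\eta(dy)\int_{|x-y|_2}^\infty e^{-b\mu(B(y,t))}\,d\beta(t).$$
Replacing $\mu$ by $\nu$ changes the integrand by at most $b\|\mu-\nu\|$, so Definition 2 holds with $s=1$. In the plane, the rate is $O(k^{-3/2})$ for every $\eta$.

### 4.2. Neural Networks with a Single Hidden Layer.

The population risk has the form $J(\mu)=\int V\,d\mu+\frac12\iint U\,d\mu\,d\mu$, up to a constant, with $U$ positive semidefinite. If $V$ is continuous and $\sup_y\|U(\cdot,y)\|_{C^s}\le L$, then $J$ is $(s,L)$-smooth. If the parameters lie on a sphere in $\mathbb R^d$, $d\ge2$, then (1) holds with $\delta=d-1$.

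### 4.3. Gaussian Deconvolution.

Here $h_\mu(x)=n-\sum_{i\le n}\phi_\sigma(Y_i-x)/\int\phi_\sigma(Y_i-z)\,\mu(dz)$. For fixed data, the denominators are bounded away from zero and Lipschitz in $\mu$. So $J$ is $(s,L_s)$-smooth for every $s$, and the gap decays faster than every power of $k$.

### 4.4. Solutions on Low-Dimensional Sets.

Suppose $h^*\ge c\operatorname{dist}(\cdot,Z)^q$, where $c>0$, $N(Z,\rho)=O(\rho^{-\delta})$ and $0<q\le s+\delta$. Then the set in (1) lies within $O(\rho)$ of $Z$, so (1) holds. For instance, quadratic growth away from a rectifiable curve gives the rate $O(k^{-1-s})$ for $s\ge1$, in any ambient dimension.

## 5. ANCHORED FW RECURSION.

The recursion maintains a list of particles $x_i$, with repetitions allowed, and a number $\tau>0$. The particles in an index set $B$ carry anchors $a_i\in\{1,\frac12,\frac14,\dots\}$. With $\psi(r)=2r-r^2$, define
$$V=\min\Big\{J\Big(\sum_iw_i\delta_{x_i}\Big)-\tau\sum_{i\in B}\psi\Big(\frac{w_i}{a_i}\Big):\ w\ge0,\ \sum_iw_i=1\Big\}. \tag{6}$$
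This is the fully corrective program with a separable convex quadratic added. An anchored particle earns a reward of at most $\tau$, attained at $w_i=a_i$. To *re-solve* means to take a minimizer $w$ of (6) and set $\mu=\sum w_i\delta_{x_i}$.

**Algorithm 1 (Anchored Frank-Wolfe).** Given any $z\in\mathcal X$, start with one particle $x_0\in\arg\min h_{\delta_z}$. Set $B=\emptyset$, $\mu=\hat\mu=\delta_{x_0}$ and $\tau=G(\mu)$. If $\tau=0$, then $\mu$ is optimal and is the output for all $k$. Otherwise, for $k=1,2,\dots$:

1. Find $x\in\arg\min h_\mu$.
2. If $h_\mu(x)\le-\tau|B|$, do the following.
   - *Insert.* Append $x$ as an anchored particle, using the largest anchor for which $V$ falls by at least $\frac{15}{16}\tau$. Re-solve.
   - *Release.* While some $i\in B$ has $w_i<a_i/4$, remove one such $i$ from $B$ and re-solve. The particle stays in the list.
3. Otherwise, *end the stage*: set $\hat\mu\leftarrow\mu$, $B\leftarrow\emptyset$ and $\tau\leftarrow\tau/2$, and re-solve.
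4. Output $\hat\mu_k=\hat\mu$.

Between iterations, $w_i\ge a_i/4$ for every $i\in B$. If $J$ is $(s,L)$-smooth, then also $\tau\le4L$ throughout. Indeed, $h_{\delta_{x_0}}-h_{\delta_z}$ has oscillation at most $4L$, the point $x_0$ minimizes $h_{\delta_z}$, and $h_{\delta_{x_0}}(x_0)=0$.

**Lemma 4 (Anchors).** *Let $J$ be $(s,L)$-smooth, and consider the insertion of a point $x$.*

*(a) An acceptable anchor exists, and the chosen anchor satisfies $a^2\ge\tau/(128L)$.*

*(b) Suppose $a<1$. Let $(c_j)$ be real numbers with sum one, indexed by particles already in $B$ whose anchor is also $a$. Then $\xi=\delta_x-\sum c_j\delta_{x_j}$ satisfies*
$$4\sum_jc_j^2+\frac{2La^2}{\tau}\|\xi\|\,|\xi|_{-s}>\frac1{16}. \tag{7}$$

*Proof.* Let $w$, $\mu$ and $n=|B|$ refer to the state before insertion, and put $r_j=w_j/a_j$.

(a) Give $x$ both anchor and weight $b\le1$, and multiply the old weights by $1-b$. By (2), $J$ rises by at most $bh_\mu(x)+2Lb^2\le-b\tau n+2Lb^2$. Since
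$$\psi(r)-\psi((1-b)r)=br\big(2-(2-b)r\big)\le b,$$
the old rewards fall by at most $b\tau n$ in total. The new reward is $\tau$. So $V$ falls by at least $\tau-2Lb^2$, and every dyadic $b$ with $b^2\le\tau/(32L)$ is acceptable. As $\tau\le4L$, the largest such $b$ has $b^2\ge\tau/(128L)$.

(b) Put $\sigma_j=\tau\psi'(r_j)/a_j$ for $j\in B$, and $\sigma_j=0$ otherwise. By optimality in (6), $h_\mu(x_j)-\sigma_j$ has a common value $-\lambda$ on $\{j:w_j>0\}$, a set that contains $B$. Averaging with the weights $w_j$ gives
$$\lambda=\sum_jw_j\sigma_j=2\tau\sum_{j\in B}r_j(1-r_j)\le\tau n/2 .$$
Hence $h_\mu(x)+\lambda\le0$.

Suppose (7) fails, so that $|c_j|\le1/8$. Give $x$ both anchor and weight $2a$, and replace $w_j$ by $w_j-2ac_j$. These weights are feasible because $w_j\ge a/4$. By (2), and because $\psi$ is quadratic, the objective in (6) changes by at most
$$-\tau+2a\Big(h_\mu(x)-\sum_jc_j\big(h_\mu(x_j)-\sigma_j\big)\Big)+4\tau\sum_jc_j^2+2La^2\|\xi\||\xi|_{-s}.$$
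The second term equals $2a(h_\mu(x)+\lambda)\le0$, so the total is at most $-\frac{15}{16}\tau$. Thus $2a$ was acceptable, contradicting the choice of $a$. ∎

Each insertion lowers $V$ by a fixed amount, so a long stage must accumulate many anchored particles. Lemmas 3 and 4 show that only a limited number can be anchored at once.

**Theorem 1 (Complexity).** *Let $J$ be convex and $(s,L)$-smooth, and let (1) hold. Then $\hat\mu_k$ has at most $k$ atoms, and for all $k\ge1$,*
$$J(\hat\mu_k)-J^*\le G(\hat\mu_k)\le\begin{cases}CL\,k^{-1-s/\delta},&\delta>0,\\ CL\exp(-ck^{1/3}),&\delta=0.\end{cases}$$
*The constants $C,c>0$ depend only on $d,s,\delta,A$. In particular, every $(s,L)$-smooth $J$ satisfies $G(\hat\mu_k)\le C(d,s)Lk^{-1-s/d}$.*

*Proof.* Let $\kappa=64C_1$, and let $K\ge768\kappa$ be a constant to be fixed below. Put
$$u=(\tau/L)^{1/(s+2\delta)},\qquad\Lambda=\log_2(16L/\tau),\qquad\bar n(\tau)=\begin{cases}Ku^{-\delta},&\delta>0,\\K\Lambda^2,&\delta=0.\end{cases}$$
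Since $\tau\le4L$, we have $\bar n(\tau)\ge K/2>16$. We show by induction on the stages that, throughout the stage with parameter $\tau$,
$$G(\hat\mu)\le2\tau\bar n(\tau), \tag{8}$$
and that this stage lasts at most $7\bar n(\tau)$ iterations. In the first stage, (8) holds because $G(\hat\mu)=\tau$.

*Step 1: descent.* Consider a stage in which (8) holds. It begins with $V\le J(\hat\mu)\le J^*+2\tau\bar n$. An insertion lowers $V$ by at least $\frac{15}{16}\tau$. A release raises it by at most $\tau\psi(\frac14)=\frac7{16}\tau$, and each particle is released at most once. Also $V\ge J(\mu)-\tau|B|$. So after $t$ executions of line 2, with $n=|B|$,
$$J(\mu)-J^*+\tfrac12\tau t\le\tau(2\bar n+n). \tag{9}$$

*Step 2: between iterations, $n\le\bar n$.* Suppose $n>\bar n$. From $w_i\ge a_i/4$, Lemma 1 and (9),
$$\sum_{i\in B}a_i\le4,\qquad\sum_{i\in B}a_ih^*(x_i)\le12\tau n.$$
By Markov's inequality, at least $n/2$ anchored particles satisfy
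$$a_i\le16/n<1\qquad\text{and}\qquad a_ih^*(x_i)\le48\tau. \tag{10}$$
Let $S_a$ list those with anchor $a$, in order of insertion. Define $\rho_a$ by
$$\rho_a^s=\frac{\tau}{\kappa La^2}.$$
If $S_a$ is nonempty, Lemma 4(a) gives $\rho_a\le1$.

When a member of $S_a$ was inserted, its predecessors in $S_a$ were in $B$, because a released particle is never anchored again. Coefficients as in Lemma 3, with $\rho=\rho_a$, would make the left side of (7) at most $\frac1{32}+\frac1{32}$. This is impossible, so
$$|S_a|\le C_2\Sigma(S_a,\rho_a). \tag{11}$$
Moreover, (10) gives $h^*\le48\kappa aL\rho_a^s$ on $S_a$.

Suppose $\delta>0$. Then $a\le16u^\delta/K$, which implies $\rho_a\ge u$ and $48\kappa a\le u^\delta$. Hence $h^*\le L\rho_a^{s+\delta}$ on $S_a$. By (1), $N(S_a,r)\le Ar^{-\delta}$ for all $r\in[\rho_a,1]$. Since $\rho_{a/2}=2^{2/s}\rho_a$, summing (11) over $a$ gives
$$\frac n2\le\frac{C_2A\,u^{-\delta}}{(1-2^{-\delta})(1-2^{-2\delta/s})}.$$

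Suppose instead that $\delta=0$. Then $48\kappa a\le1$, so $N(S_a,r)\le A$ for $r\in[\rho_a,1]$. By Lemma 4(a), there are $O(\Lambda)$ possible anchors. Since $\rho_a^s\ge\tau/(\kappa L)$, each sum in (11) has $O(\Lambda)$ terms. Thus $n/2\le C(d,s)A\Lambda^2$.

In either case, a sufficiently large $K=K(d,s,\delta,A)$ contradicts $n>\bar n$.

*Step 3: counting iterations.* By (9) and Step 2, $t\le6\bar n$. So the stage ends within $7\bar n$ iterations, at a measure with $G(\mu)<\tau|B|\le\tau\bar n(\tau)$. Since $\bar n(\tau)\le\bar n(\tau/2)$, inequality (8) holds in the next stage. This completes the induction.

Now let $\tau$ be the parameter after $k$ iterations. If $\delta>0$, the bounds on the stage lengths form a geometric series, so $k\le Cu^{-\delta}$. By (8),
$$G(\hat\mu_k)\le2KLu^{s+\delta}\le CLk^{-1-s/\delta}.$$
If $\delta=0$, at most $\Lambda$ stages have begun, so $k\le7K\Lambda^3$. The claim follows because (8) reads $G(\hat\mu_k)\le32KL\Lambda^22^{-\Lambda}$.

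Finally, at most $k-1$ insertions precede the recording of $\hat\mu_k$, so it has at most $k$ atoms. ∎

**Remark.** The proof allows the insertion of *any* point with $h_\mu(x)\le-\tau|B|$. After initialization, a global certificate is needed only to end a stage. This happens $O(\log(2+L/\varepsilon))$ times before the gap reaches $\varepsilon$. By Lemma 4(a), an anchor is found by solving $O(\Lambda)$ programs of the form (6).

## 6. LOWER BOUNDS.

In this section $\mathcal X=[0,1]^d$. Let $\mathcal J(s,L)$ be the class of $(s,L)$-smooth objectives with $|h_\mu|_s\le L$ for all $\mu$. Fix a smooth $\varphi\ge0$, supported in $(-\frac12,\frac12)^d$, with unique maximum $\varphi(0)=1$.

**Theorem 2 (Particles and grids).** *The following hold for every $k\ge1$, with constants $c,C>0$ independent of $k$ and $L$.*

*(a) For each $\delta\in(0,d]$, there is an $(s,L)$-smooth $J$ satisfying (1) with $A=6^d$ such that every measure with at most $k$ atoms has gap at least $cLk^{-1-s/\delta}$. For $\delta=d$, one can take $J\in\mathcal J(s,L)$.*

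*(b) For each set $\Gamma\subset\mathcal X$ of $k$ points, some $J\in\mathcal J(s,L)$ has $\min_{\mathcal P(\Gamma)}J-J^*\ge cLk^{-\min(s,2)/d}$. For $k\ge2^d$, a uniform grid with at most $k$ nodes has error at most $CLk^{-\min(s,2)/d}$ on all of $\mathcal J(s,L)$.*

*Proof.* (a) Let $Z$ be the $d$-fold product of the two-branch Cantor set with ratio $2^{-d/\delta}$. For $\delta=d$, this is the cube. Then $N(Z,r)\le2^dr^{-\delta}$ for $r\le1$, and $Z$ contains points $z_1,\dots,z_{2k}$ with separation $\rho\ge(2^{d+1}k)^{-1/\delta}$. Put $\varphi_j=\varphi((\cdot-z_j)/\rho)$ and
$$J(\mu)=L\int\operatorname{dist}(x,Z)^s\,\mu(dx)+\frac{c'L\rho^s}2\sum_{j=1}^{2k}\Big(\int\varphi_j\,d\mu-\frac1{2k}\Big)^2 .$$
The $\varphi_j$ have disjoint supports and $C^s$ norms $O(\rho^{-s})$. So for small $c'$, $J$ is $(s,L)$-smooth, and it lies in $\mathcal J(s,L)$ if $\delta=d$.

We have $J^*=0$ and $h^*=L\operatorname{dist}(\cdot,Z)^s$, which gives (1). A measure with at most $k$ atoms misses at least $k$ of the supports, so its gap is at least $c'L\rho^s/(8k)$.

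(b) By a volume comparison, some $z\in\mathcal X$ is at distance at least $\rho=k^{-1/d}/3$ from $\Gamma$. For the lower bound, take $J(\mu)=c'L\int f\,d\mu$, with $f=-\rho^s\varphi((\cdot-z)/\rho)$ if $s\le2$ and $f=|\cdot-z|_2^2$ if $s>2$.

For the upper bound, let $I$ be multilinear interpolation on the grid. Define a probability measure $\nu$ on the nodes by $\int f\,d\nu=\int If\,d\mu^*$. Convexity gives
$$J(\nu)-J^*\le\int(Ih_\nu-h_\nu)\,d\mu^*\le CLk^{-\min(s,2)/d}.\qquad∎$$

Next we show that full correction alone does not attain the rate of Theorem 1. In fully corrective Frank-Wolfe, $\mu_t$ minimizes $J$ over $\mathcal P(\{x_0,\dots,x_t\})$, and $x_{t+1}$ minimizes $h_{\mu_t}$. Our construction makes it run through the values of a counter, with each carry undoing the progress in the lower digits.

**Theorem 3 (Fully corrective Frank-Wolfe).** *For each $\gamma>\max(1,s/d)$ there is $c=c(d,s,\gamma)>0$ with the following property. For every $k\ge1$, there are $J\in\mathcal J(s,L)$ and $x_0\in\mathcal X$ such that every fully corrective run from $x_0$ has $J(\mu_k)-J^*\ge cLk^{-\gamma}$.*

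*Proof.* Fix an integer $D\ge1$ with $\max(1,s/d)+1/D\le\gamma$, and let $T=\lceil k^{1/D}\rceil$. Identify each integer $0\le q<(T+1)^D$ with its digits $(q_1,\dots,q_D)$ in base $T+1$, where $q_1$ is least significant. This range includes $k$. The *type* $\ell(q)$ of $q\ne0$ is the position of its first nonzero digit. Choose numbers $\theta_{l,i}\in(\frac12,1]$, for $1\le l\le D$ and $1\le i\le T$, strictly decreasing in the lexicographic order of $(l,i)$.

*The points.* Take $D+2$ disjoint cubes of equal size at level $0$, labelled $0,1,\dots,D,\infty$. For $l=1,\dots,D$, divide each level-$(l-1)$ cube into $\lceil(T+1)^{1/d}\rceil^d$ equal cells. The concentric half-size cubes of $T+1$ of these cells are its level-$l$ cubes, labelled $0,\dots,T$. Their side is $\rho_l\asymp T^{-l/d}$.

For $q\neq0$, let $x_q$ be the center of the level-$D$ cube with successive labels $\ell(q),q_1,\dots,q_D$. Let $x_0$ and $x_\infty$ be centers of level-$D$ cubes inside the cubes labelled $0$ and $\infty$ at level $0$.

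*The objective.* For $q\ne0$ and $\ell=\ell(q)$, set
$$g_0(x_q)=-\theta_{\ell,q_\ell}+\sum_{l>\ell}\mathbf 1\{q_l\ne0\},\qquad f_{l,i}(x_q)=\begin{cases}0,&l<\ell,\\ \theta_{l,i}\mathbf 1\{q_l=i\},&l=\ell,\\ \mathbf 1\{q_l=i-1\}-\mathbf 1\{q_l=i\},&l>\ell.\end{cases}$$
Set $g_0(x_0)=0$ and $g_0(x_\infty)=-\frac12$, and let every $f_{l,i}$ vanish at these two points.

Extend $f_{l,i}$ to be constant on each level-$l$ cube, and zero on those containing no point. Use a smooth cutoff, with values in $[0,1]$, supported in the surrounding cell. Then $\|f_{l,i}\|_{C^s}=O(T^{ls/d})$ and $\sum_i|f_{l,i}|\le2$. Extend $g_0$ by
$$g_0(x)=2D-\sum_{q}\big(2D-g_0(x_q)\big)\varphi\big((x-x_q)/\rho_D\big),$$
where the sum includes $q=0$ and $q=\infty$.

Let $z_l=\frac14(12T)^{l-D-1}$. Let $\chi$ vanish on $(-\infty,1]$ and have derivative $\chi'(v)=\min\{(v-1)_+,1\}$. Define the convex objective
$$J(\mu)=\int g_0\,d\mu+\sum_{l,i}z_l\,\chi\Big(z_l^{-1}\int f_{l,i}\,d\mu\Big).$$
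Since $\chi'$ is 1-Lipschitz, $|h_\mu-h_\nu|_s\le C\sum_lz_l^{-1}T^{ls/d}\|\mu-\nu\|$. Also $h_{\delta_{x_0}}=g_0$ has norm $O(T^{Ds/d})$. Hence $J\in\mathcal J(s,L_0)$, where
$$L_0=O\big(T^{1+D\max(1,s/d)}\big)=O(k^\gamma).$$

*The trajectory.* For a counter value $t$, let $g_t=g_0+\sum_l\sum_{i\le t_l}f_{l,i}$. For $q\ne0$ of type $\ell$, telescoping gives
$$g_t(x_q)=-\theta_{\ell,q_\ell}\mathbf 1\{q_\ell>t_\ell\}+\sum_{l>\ell}\mathbf 1\{q_l\ne t_l\}. \tag{12}$$
Let $\nu_t$ give mass $6z_l$ to each $x_q$ of type $l$ with $q_l\le t_l$ and $q_j=t_j$ for all $j>l$. Put the remaining mass at $x_0$. The points of type less than $l$ carry mass at most $6T\sum_{j<l}z_j\le z_l$. Likewise, the total mass away from $x_0$ is at most $\frac14$.

It follows that $\int f_{l,i}\,d\nu_t\ge3z_l-z_l=2z_l$ for $i\le t_l$, and $\int f_{l,i}\,d\nu_t\le z_l$ for $i>t_l$. The corresponding values of $\chi'$ are $1$ and $0$. Since $g_t$ vanishes on the support of $\nu_t$, we obtain $h_{\nu_t}=g_t$.

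By (12), $g_t(x_q)<0$ exactly when $q_\ell>t_\ell$ and all higher digits agree. This forces $q>t$, so $\nu_t$ minimizes $J$ over $\mathcal P(\{x_0,\dots,x_t\})$. Each convex summand of $J$ is affine on the segment between two such minimizers. Hence every minimizer has influence function $g_t$, up to a constant.

Let $t<(T+1)^D-1$. Among the negative values in (12), the smallest is at the least pair $(\ell,q_\ell)$, which corresponds to $q=t+1$. This value is below $g_t(x_\infty)=-\frac12$. On the level-$D$ cube around any $x_q$, the function $g_t$ has its unique minimum at the center. Outside these cubes, $g_t\ge0$. So $x_{t+1}$ is the unique global minimizer of $g_t$.

By induction, every run inserts $x_1,\dots,x_k$ in order. Since $\chi\ge0$,
$$J(\mu_k)=J(\nu_k)\ge\int g_0\,d\nu_k\ge-\tfrac14,\qquad\text{whereas}\qquad J(\delta_{x_\infty})=-\tfrac12 .$$
Multiplying $J$ by $L/L_0$ completes the proof. ∎

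## 7. STOCHASTIC OBJECTIVES.

Suppose $J(\mu)=\mathbb E F(\mu,Y)$, where $F(\cdot,y)$ has influence function $H_\mu(\cdot,y)$ and $\mathbb EH_\mu(x,Y)=h_\mu(x)$. Draw $m$ independent copies of $Y$, and let $J_m$ and $H_{\mu,m}$ be the sample averages. We run Algorithm 1 on $J_m$, with measurable selections. The small number of particles controls the sampling error.

**Theorem 4 (Monte Carlo rate).** *Suppose every $F(\cdot,y)$ is convex and $(s,L)$-smooth, and $\mathbb E\|H_{\mu^*,m}-h^*\|_\infty\le c_0/\sqrt m$. Then for $m\ge2$ and $1\le k\le m$,*
$$\mathbb E\big[J(\hat\mu_k)-J^*\big]\le\frac{2c_0}{\sqrt m}+C(d,s)L\Big(k^{-1-s/d}+\frac{k\log m}m\Big).$$
*For $k=\lceil m^{d/(2d+2s)}\rceil$, the right side is $O((c_0+L)/\sqrt m)$.*

*Proof.* Put $\zeta_y(\mu)=F(\mu,y)-F(\mu^*,y)-\int H_{\mu^*}(\cdot,y)\,d\mu$. Let $\bar\zeta$ be its expectation and $\hat\zeta$ its sample average. By (2), $0\le\zeta_y\le2L$. By convexity,
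$$\zeta_y(\mu)-\zeta_y(\nu)\le\int\big(H_\mu-H_{\mu^*}\big)(\cdot,y)\,d(\mu-\nu)\le2L|\mu-\nu|_{-s}.$$
Since $e^{-v}\le1-v/2$ on $[0,1]$, independence gives, for each fixed $\mu$,
$$\mathbb E\exp\Big(\frac m{4L}\big(\bar\zeta(\mu)-2\hat\zeta(\mu)\big)\Big)\le1.$$

Rounding locations and weights shows that the measures with at most $k$ atoms have a $1/m$-net in $|\cdot|_{-s}$ of cardinality at most $e^{Ck\log m}$. Let $W$ be the supremum of $\bar\zeta-2\hat\zeta$ over all such measures. Summing the last display over the net, and using Jensen's inequality and the Lipschitz bound, gives $\mathbb EW\le CLk\log m/m$.

Because $h^*\ge0$, the measure $\mu=\hat\mu_k$ satisfies
$$\begin{aligned}J(\mu)-J^*=\int h^*d\mu+\bar\zeta(\mu)&\le2\int h^*d\mu+2\hat\zeta(\mu)+W\\&=2\big(J_m(\mu)-J_m(\mu^*)\big)+2\int(h^*-H_{\mu^*,m})\,d\mu+W.\end{aligned}$$
Apply Theorem 1 to the $(s,L)$-smooth objective $J_m$, and take expectations. ∎

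Expected gap $\varepsilon$ therefore takes $O(\varepsilon^{-2})$ draws and $O(\varepsilon^{-d/(d+s)})$ iterations. The stochastic recursion of [1] uses $O(\varepsilon^{-3})$ draws and $O(\varepsilon^{-1})$ iterations. However, it does not need convex or smooth sample paths, and it does not reuse draws.

## 8. CONCLUDING REMARKS

For $(s,L)$-smooth convex objectives, inserting particles one at a time attains the worst-case error order of the best $k$-atom measure. Methods that also move their particles therefore cannot improve this order. For $s\le2$, the gain over the best fixed grid of the same size is a factor of order $k$, and it is larger for $s>2$.

Several questions remain. Our constants grow quickly with $d$ and $s$, and we have not tested the recursion numerically. We do not know whether the bound for $\delta=0$ is sharp. A comparison with gridding in arithmetic cost would also require a model for the global search over $\mathcal X$.
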